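\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\winf}[1]{\nm^{\mathsf w}_{#1}}
\newcommand{\word}[1]{<^{\mathsf w}_{#1}}
\newcommand{\Lang}[1]{\mathcal L_{#1}}
\newcommand{\marg}[2]{{#1}|_{#2}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\N}{\mathbb N}

\title{Inference with System W Satisfies\\ Conditional Syntax Splitting Beyond Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inference with system W from consistent conditional belief bases that split into two parts sharing some atoms.
Syntax splitting combines two requirements, independence and relevance.
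Haldimann and Beierle proved both for system W when no atoms are shared, and later work extended this to safe and to generalized safe conditional splittings.
We show that system W satisfies conditional independence for every conditional splitting, without any safety assumption.
For conditional relevance we determine the exact condition: it holds for a splitting, and continues to hold under all consistent additions to the retained part, possibly with new atoms, if and only if every ranking model of that part extends to a ranking model of the whole base.
A second condition characterizes, in the same sense, relevance for queries that need not fix the shared atoms.
Both conditions are strictly weaker than generalized safety, and deciding them is $\Pi^p_2$-complete, as is deciding generalized safety.
\end{abstract}

\section{Introduction}

A central task in nonmonotonic reasoning is to draw inferences from a belief base of conditionals $(B|A)$, read as ``if $A$, then usually $B$''.
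Established methods include system Z \cite{Pearl} and lexicographic inference \cite{Lehmann}.
The more recent system W \cite{KB} refines system Z by comparing the sets of conditionals that two worlds falsify.

One criterion for such methods is whether unrelated parts of a belief base can be treated separately.
This idea of syntax splitting goes back to Parikh \cite{Parikh}.
Kern-Isberner, Beierle, and Brewka \cite{KBB} formulated it for inductive inference by two postulates.
\emph{Relevance} allows us to discard the conditionals of the other part, and \emph{independence} allows us to discard evidence about the other part.
Haldimann and Beierle \cite{HB} proved that system W satisfies both when the parts have no atoms in common.
Heyninck et al.\ \cite{HKMHB} extended this to parts with shared atoms, for queries that fix the truth values of these atoms and for splittings that are \emph{safe}.
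The strongest result of this kind that we know of is due to Spiegel et al.\ \cite{SHHKB}, who weakened safety to \emph{generalized safety}.
Related splittings and decompositions have been developed for c-representations \cite{BSHWHK,KHSWB}.

Both notions of safety demand that the conditionals to be discarded can be jointly respected under every assignment to the shared atoms.
This excludes some very common belief bases.
If penguins differ from typical birds in two unrelated properties, then no generalized safe splitting separates the two properties.

In this paper, we replace safety by exact conditions, working throughout with consistent belief bases.
We show that conditional independence needs no side condition at all.
For relevance, we ask when it holds \emph{stably}, that is, also after any consistent addition of conditionals, possibly with new atoms, to the retained part.
Conditional relevance holds stably exactly for the \emph{conservative} splittings, in which every ranking of the shared atoms admitted by the retained part is admitted by the discarded part.
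The penguin base has such a splitting.
Relevance for arbitrary queries over the retained signature holds stably exactly for a smaller class, the \emph{faithful} splittings, which still properly contains the generalized safe ones.
Recognizing either class has the same complexity as recognizing safety.
The ideas of using conservative extensions and of comparing bases in all contexts are borrowed from ontology modularity \cite{CHKS} and from strong equivalence of logic programs \cite{LPV}.

Sec.~\ref{sec:background} fixes the notation, and Sec.~\ref{sec:postulates} states the postulates.
Sec.~\ref{sec:w} describes system W and presents a splitting that is not generalized safe.
In Sec.~\ref{sec:sufficient} we prove that our conditions are sufficient, and in Sec.~\ref{sec:necessary} that they are necessary.
Sec.~\ref{sec:complexity} determines their complexity, and Sec.~\ref{sec:conclusion} concludes.

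\section{Reasoning with Conditionals and Rankings}
\label{sec:background}

For a finite set $\Sigma$ of atoms, $\Lang{\Sigma}$ is the set of propositional formulas over $\Sigma$, and $\Omega_\Sigma$ is the set of worlds.
We write $AB$ for $A\wedge B$ and $\ol A$ for $\neg A$, and we identify a world with the conjunction of its literals.
Worlds over disjoint signatures are merged by juxtaposition.
The restriction of $\omega$ to $S\subseteq\Sigma$ is $\marg{\omega}{S}$, and $\omega$ is called a \emph{completion} of $\marg{\omega}{S}$.

A conditional $r=(B|A)$ is \emph{verified} by the models of $AB$ and \emph{falsified} by the models of $A\ol B$.
A \emph{belief base} $\Delta$ is a finite set of conditionals, and $\xi_\Delta(\omega)$ is the set of its members falsified by $\omega$.

A \emph{ranking} on $\Sigma$ is a function $\kappa:\Omega_\Sigma\to\N=\{0,1,\dots\}$, cf.\ \cite{Spohn}.
It is \emph{normalized} if it takes the value $0$; we do not require this in general.
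Let $\kappa(A)=\min\{\kappa(\omega)\mid\omega\models A\}$, with $\min\emptyset=\infty$.
The \emph{marginal} $\marg{\kappa}{S}$ maps $v\in\Omega_S$ to $\kappa(v)$.
A ranking $\mu$ on $S$ is applied to worlds over larger signatures by $\mu(\omega)=\mu(\marg{\omega}{S})$.
Comparisons and maxima of rankings are taken pointwise, and $\kappa$ is \emph{above} $\mu$ if $\kappa\geq\mu$, or equivalently $\marg{\kappa}{S}\geq\mu$.

The \emph{level} of $r=(B|A)$ under $\kappa$ is $\kappa[r]=\kappa(AB)$.
A ranking $\kappa$ is a \emph{model} of $\Delta$ if $\kappa(AB)<\kappa(A\ol B)$ for all $(B|A)\in\Delta$.
Equivalently, all conditionals of $\Delta$ have finite level, and $\kappa(\omega)\geq\kappa[r]+1$ whenever $r\in\xi_\Delta(\omega)$.
A base is \emph{consistent} if it has a model.
Shifting a model by a constant yields a model, as long as the values stay in $\N$.
If $\Delta$ is a base over $S$, then its levels, and whether $\kappa$ is a model of it, depend only on $\marg{\kappa}{S}$.

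An \emph{inductive inference operator} \cite{KBB} assigns to each consistent base $\Delta$ a relation $\nm_\Delta$ on formulas such that $A\nm_\Delta B$ for all $(B|A)\in\Delta$, and $A\nm_\emptyset B$ only if $A\models B$.

\section{Conditional Syntax Splitting for Inductive Inference}
\label{sec:postulates}

We begin with splittings whose parts may share atoms.

\begin{definition}[splitting, adapted from \cite{HKMHB}]
Let $\Sigma$ be the disjoint union of $\Sigma_1,\Sigma_2,\Sigma_3$, and put $\Sigma_{i3}=\Sigma_i\cup\Sigma_3$.
A \emph{(conditional syntax) splitting} $(\Delta_1,\Delta_2\mid\Sigma_3)$ of a consistent base $\Delta$ over $\Sigma$ consists of bases $\Delta_i$ over $\Sigma_{i3}$ with $\Delta=\Delta_1\cup\Delta_2$.
\end{definition}

In \cite{HKMHB,SHHKB}, each conditional of $\Delta$ over $\Sigma_3$ is placed in both parts.
Our results hold with or without this convention.
We treat splittings as ordered, with $\Delta_1$ the retained and $\Delta_2$ the discarded part.
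The usual two-sided statements follow by considering both orders.

The following postulates refer to an inference operator and a splitting.
The first two are conditional independence and conditional relevance \cite{HKMHB}.
The third, \emph{full relevance}, strengthens the second by not requiring the query to fix the shared atoms.

\begin{description}
\item[(CInd)] For all $A,B\in\Lang{\Sigma_1}$, consistent $D\in\Lang{\Sigma_2}$, and $e\in\Omega_{\Sigma_3}$: \ $Ae\nm_\Delta B$ iff $ADe\nm_\Delta B$.
\item[(CRel)] For all $A,B\in\Lang{\Sigma_1}$ and $e\in\Omega_{\Sigma_3}$: \ $Ae\nm_\Delta B$ iff $Ae\nm_{\Delta_1}B$.
\item[(FRel)] For all $A,B\in\Lang{\Sigma_{13}}$: \ $A\nm_\Delta B$ iff $A\nm_{\Delta_1}B$.
\end{description}

For $\Sigma_3=\emptyset$, these reduce to the postulates (Ind) and (Rel) proved for system W in \cite{HB}.
In the presence of shared atoms, the following side conditions have been used.

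\begin{definition}[safe \cite{HKMHB}, generalized safe \cite{SHHKB}]
A splitting is \emph{safe} if every $e\in\Omega_{\Sigma_3}$ has a completion in $\Omega_{\Sigma_{23}}$ that falsifies no conditional of $\Delta_2$.
It is \emph{generalized safe} if this holds with $\Delta_2\setminus\Delta_1$ in place of $\Delta_2$.
\end{definition}

System W is known to satisfy (CInd) and (CRel) for splittings that are safe in both orders \cite{HKMHB}, or generalized safe in both orders \cite{SHHKB}.
Our proofs do not use these results.

A safe or generalized safe splitting keeps this property when the retained part grows.
Thus $\Delta_2$ need not be examined again when new conditionals are added to $\Delta_1$.
The next definition isolates this guarantee.

\begin{definition}[extension, stably]
An \emph{extension} of $(\Delta_1,\Delta_2\mid\Sigma_3)$ is a splitting $(\Delta_1\cup\Gamma,\Delta_2\mid\Sigma_3)$, where a set $T$ of new atoms is added to $\Sigma_1$ and $\Gamma$ is a base over $\Sigma_{13}\cup T$ such that $\Delta\cup\Gamma$ is consistent.
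Both $T$ and $\Gamma$ may be empty.
A postulate holds \emph{stably} for a splitting if it holds for all of its extensions.
\end{definition}

\section{System W}
\label{sec:w}

A base \emph{tolerates} a conditional if some world verifies the conditional and falsifies nothing in the base.
The \emph{tolerance partition} $(\Delta^0,\dots,\Delta^k)$ of a consistent base $\Delta$ is obtained by letting $\Delta^j$ consist of the members of $\Delta\setminus\bigcup_{i<j}\Delta^i$ that this set tolerates \cite{Pearl}.

\begin{definition}[system W \cite{KB}]
Let $\omega\word{\Delta}\omega'$ iff there is a $j$ with $\xi_{\Delta^j}(\omega)\subsetneq\xi_{\Delta^j}(\omega')$ and $\xi_{\Delta^i}(\omega)=\xi_{\Delta^i}(\omega')$ for all $i>j$.
Then $A\winf{\Delta}B$ iff for each $\omega'\models A\ol B$ there is an $\omega\models AB$ with $\omega\word{\Delta}\omega'$.
\end{definition}

Since $\word{\Delta}$ is a strict partial order on a finite set, $A\winf{\Delta}B$ holds iff all minimal models of $A$ satisfy $B$.

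\begin{example}
\label{ex:penguin}
Let $b,p,f,s$ stand for birds, penguins, flying, and swimming.
Take $\Sigma_1=\{f\}$, $\Sigma_2=\{s\}$, $\Sigma_3=\{b,p\}$, and
\[
\Delta_1=\{(b|p),(f|b),(\ol f|p)\},\qquad \Delta_2=\{(b|p),(\ol s|b),(s|p)\}.
\]
Every model of $bp$ falsifies $(\ol s|b)$ or $(s|p)$, so the splitting is not generalized safe.
We will see that system W nevertheless satisfies (CInd) and (CRel) for it.

It does not satisfy (FRel).
In $\Delta_1$, all models of $b\ol f$ falsify exactly $(f|b)$, so $b\ol f\winf{\Delta_1}\ol p$ fails.
In $\Delta$, the world $b\,\ol p\,\ol f\,\ol s$ falsifies only $(f|b)$, whereas each model of $bp\ol f$ falsifies $(f|b)$ and a further conditional.
Hence $b\ol f\winf{\Delta}\ol p$.
\end{example}

We will need a version of system W that starts from given lower bounds on the ranks.
The following lemma is a variant of Pearl's construction of the least model \cite{Pearl}, which is the case $\mu=0$.

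\begin{lemma}
\label{lem:least}
Let $\Delta$ be a consistent base over $\Sigma$, and let $\mu$ be a ranking on $S\subseteq\Sigma$.
Then $\Delta$ has a least model $\kappa^\mu_\Delta$ above $\mu$.
It is the only ranking $\kappa$ satisfying
\begin{equation}
\label{eq:fix}
\kappa(\omega)=\max\bigl(\{\mu(\omega)\}\cup\{\kappa[r]+1\mid r\in\xi_\Delta(\omega)\}\bigr)\quad\text{for all }\omega\in\Omega_\Sigma.
\end{equation}
Under $\kappa_\Delta:=\kappa^0_\Delta$, the conditionals of level $j$ are exactly those in $\Delta^j$.
\end{lemma}
\begin{proof}
Shifting a model far enough gives a model above $\mu$.
Let $\kappa$ be the pointwise minimum of all models above $\mu$.
Given $r\in\xi_\Delta(\omega)$, choose such a model $\kappa'$ with $\kappa'(\omega)=\kappa(\omega)$.
Then $\kappa(\omega)\geq\kappa'[r]+1\geq\kappa[r]+1$, so $\kappa$ is a model.
Write $F(\kappa)$ for the right-hand side of \eqref{eq:fix}.
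The map $F$ is monotone, and the models above $\mu$ are the rankings $\kappa'$ with $\kappa'\geq F(\kappa')$.
From $\kappa\geq F(\kappa)$ we get $F(\kappa)\geq F(F(\kappa))$.
So $F(\kappa)$ is a model above $\mu$, and therefore $F(\kappa)=\kappa$.

For any solution $\kappa$ of \eqref{eq:fix}, put $V_j=\{r\in\Delta\mid\kappa[r]<j\}$.
Then $V_0=\emptyset$,
\begin{equation}
\label{eq:rec}
\kappa(\omega)\leq j\quad\text{iff}\quad\mu(\omega)\leq j\text{ and }\xi_\Delta(\omega)\subseteq V_j,
\end{equation}
and $V_{j+1}$ consists of the conditionals verified by one of these worlds.
This recursion determines $\kappa$.
For $\mu=0$ it gives $V_{j+1}\setminus V_j=\Delta^j$.
\end{proof}

For a model $\kappa$ of a base $P$, and worlds $\omega,\omega'$ over any signatures containing the atoms of $P$, define
\begin{align*}
d^\kappa_P(\omega,\omega')&=\max\{\kappa[r]\mid r\in\xi_P(\omega)\setminus\xi_P(\omega')\},\qquad\text{where }\max\emptyset=-1,\\
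\omega<^\kappa_P\omega'&\quad\text{iff}\quad d^\kappa_P(\omega,\omega')<d^\kappa_P(\omega',\omega).
\end{align*}
We omit $\kappa$ when it is clear from the context.
The relation $\omega<_P\omega'$ says that, on the highest level where the falsified conditionals differ, $\omega$ falsifies a proper subset of those falsified by $\omega'$.
It is a lexicographic product of inclusion orders, and hence a strict partial order.
By Lemma~\ref{lem:least}, $\word{\Delta}$ is $<^\kappa_\Delta$ for $\kappa=\kappa_\Delta$.

We write $A\nm^\mu_\Delta B$ if all $<^\kappa_\Delta$-minimal models of $A$ satisfy $B$, where $\kappa=\kappa^\mu_\Delta$.
System W is the case $\mu=0$.
By \eqref{eq:fix}, adding unused atoms to the signature changes neither the levels nor the inferences between formulas over the old signature.
In particular, $\Delta_1$ may be read as a base over $\Sigma_{13}$ or over $\Sigma$.

\section{System W fulfils Syntax Splitting Beyond Safety}
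\label{sec:sufficient}

In this section, we introduce our two conditions and show that they are sufficient.
The first one compares what the two parts say about the shared atoms.

\begin{definition}[trace, conservative]
The \emph{trace} of a consistent base $\Theta$ over a signature containing $\Sigma_3$ is
$\Tr(\Theta)=\{\marg{\kappa}{\Sigma_3}\mid\kappa\text{ is a model of }\Theta\}$.
A splitting $(\Delta_1,\Delta_2\mid\Sigma_3)$ is \emph{conservative} if $\Tr(\Delta_1)\subseteq\Tr(\Delta_2)$.
\end{definition}

For a ranking $\mu$ on $\Sigma_3$, the marginal $\marg{\kappa^\mu_\Theta}{\Sigma_3}$ is the least element of $\Tr(\Theta)$ above $\mu$.
In particular,
\begin{equation}
\label{eq:trace}
\marg{\kappa^\mu_\Theta}{\Sigma_3}=\mu\quad\text{iff}\quad\mu\in\Tr(\Theta).
\end{equation}

The second condition asks that comparisons made by $\Delta_1$ can be lifted to $\Delta$.
For $m\in\N$, let
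\[
\omega\preceq^\kappa_{P,m}\omega'\quad\text{iff}\quad d^\kappa_P(\omega,\omega')<\max\{m,d^\kappa_P(\omega',\omega)\}.
\]
If $P'$ is the set of conditionals in $P$ of level at least $m$, this means that $\xi_{P'}(\omega)=\xi_{P'}(\omega')$ or $\omega<_{P'}\omega'$.

\begin{definition}[faithful]
A splitting is \emph{faithful} if it is conservative and, for every normalized model $\nu$ of $\Delta_1$ on $\Sigma_{13}$ and all $m\in\N$, $v\in\Omega_{\Sigma_{13}}$, and $\omega\in\Omega_\Sigma$, the ranking $\kappa=\kappa^\nu_\Delta$ satisfies:
\begin{equation}
\label{eq:lift}
\text{if }v\preceq^\kappa_{\Delta_1,m}\omega,\text{ then }\omega'\preceq^\kappa_{\Delta,m}\omega\text{ for some completion }\omega'\in\Omega_\Sigma\text{ of }v.
\end{equation}
\end{definition}

The proofs rest on three lemmas.
The first is a version of Lemmas~2 and~3 of \cite{HB} for arbitrary levels.

\begin{lemma}
\label{lem:order}
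Fix a model of $P\cup Q$.
\begin{enumerate}
\item If $\omega<_{P\cup Q}\omega'$, then $\omega<_P\omega'$ or $\omega<_Q\omega'$.
\item If $\omega<_P\omega'$ and $\xi_Q(\omega)=\xi_Q(\omega')$, then $\omega<_{P\cup Q}\omega'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d_{P\cup Q}=\max\{d_P,d_Q\}$.
For (1.), take a part in which the maximum $d_{P\cup Q}(\omega',\omega)$ is attained.
For (2.), note that $d_Q$ equals $-1$ in both directions.
\end{proof}

With shared atoms, the tolerance partition of $\Delta_1$ need not be the restriction of that of $\Delta$.
The next lemma describes what happens instead.
It combines rankings by their maximum, which corresponds to the minimum rule of possibility theory \cite{DP}.

\begin{lemma}
\label{lem:glue}
Let $(\Delta_1,\Delta_2\mid\Sigma_3)$ be a splitting of $\Delta$.
\begin{enumerate}
\item Let $\kappa_i$ be a model of $\Delta_i$ on $\Sigma_{i3}$ for $i=1,2$, with $\marg{\kappa_1}{\Sigma_3}=\marg{\kappa_2}{\Sigma_3}$.
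Then $\max\{\kappa_1,\kappa_2\}$ is a model of $\Delta$ with marginals $\kappa_1$ and $\kappa_2$.
Hence $\Tr(\Delta)=\Tr(\Delta_1)\cap\Tr(\Delta_2)$.
\item For $\lambda=\marg{\kappa_\Delta}{\Sigma_3}$ we have $\marg{\kappa_\Delta}{\Sigma_{13}}=\kappa^\lambda_{\Delta_1}$.
\item Let the splitting be conservative, let $\nu$ be a model of $\Delta_1$ on $\Sigma_{13}$, and let $\lambda=\marg{\nu}{\Sigma_3}$.
Then $\kappa^\nu_\Delta=\max\{\nu,\kappa^\lambda_{\Delta_2}\}$ and $\marg{\kappa^\nu_\Delta}{\Sigma_{13}}=\nu$.
For $\nu=\kappa_{\Delta_1}$ we have $\kappa^\nu_\Delta=\kappa_\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) Let $u\in\Omega_{\Sigma_{13}}$ and $e=\marg{u}{\Sigma_3}$.
The minimum of $\max\{\kappa_1(u),\kappa_2(e\sigma)\}$ over $\sigma\in\Omega_{\Sigma_2}$ is $\max\{\kappa_1(u),\kappa_2(e)\}$.
This equals $\kappa_1(u)$ because $\kappa_2(e)=\kappa_1(e)\leq\kappa_1(u)$.
The other marginal is obtained symmetrically, so the maximum is a model of both parts.
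This gives $\Tr(\Delta)\supseteq\Tr(\Delta_1)\cap\Tr(\Delta_2)$, and the converse inclusion is immediate.

(2.) The ranking $\marg{\kappa_\Delta}{\Sigma_{13}}$ is a model of $\Delta_1$ with marginal $\lambda$, so it is above $\kappa^\lambda_{\Delta_1}$.
By \eqref{eq:trace}, $\kappa^\lambda_{\Delta_1}$ also has marginal $\lambda$.
Combining it with $\marg{\kappa_\Delta}{\Sigma_{23}}$ by (1.) yields a model of $\Delta$ with marginal $\kappa^\lambda_{\Delta_1}$.
That model is above $\kappa_\Delta$, which proves the reverse inequality.

(3.) We have $\lambda\in\Tr(\Delta_2)$, so $\kappa^\lambda_{\Delta_2}$ has marginal $\lambda$ by \eqref{eq:trace}.
By (1.), $\max\{\nu,\kappa^\lambda_{\Delta_2}\}$ is a model of $\Delta$ with marginal $\nu$.
Any model of $\Delta$ above $\nu$ is a model of $\Delta_2$ above $\lambda$, and is therefore above this maximum.
The last claim holds because every model of $\Delta$ is above $\kappa_{\Delta_1}$.
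\end{proof}

It follows that a splitting is conservative iff every model of $\Delta_1$ on $\Sigma_{13}$ is the marginal of a model of $\Delta$.
The third lemma shows that both of our conditions survive additions to the retained part.

\begin{lemma}
\label{lem:inherit}
Extensions of conservative splittings are conservative, and extensions of faithful splittings are faithful.
\end{lemma}
\begin{proof}
Let $\Delta_1'=\Delta_1\cup\Gamma$ and $\Delta'=\Delta\cup\Gamma$, with new atoms $T$.
The first claim follows from $\Tr(\Delta_1')\subseteq\Tr(\Delta_1)$.

For the second, let $\nu'$ be a normalized model of $\Delta_1'$ on $\Sigma_{13}\cup T$, with marginals $\nu$ on $\Sigma_{13}$ and $\lambda$ on $\Sigma_3$.
Then $\nu$ is a normalized model of $\Delta_1$.
By Lemma~\ref{lem:glue}(3.), $\kappa^{\nu'}_{\Delta'}=\max\{\nu',\kappa^\lambda_{\Delta_2}\}$.
Its marginal on $\Sigma$ is $\max\{\nu,\kappa^\lambda_{\Delta_2}\}=\kappa^\nu_\Delta$.
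So the conditionals of $\Delta$ have the same levels under $\kappa^{\nu'}_{\Delta'}$ and $\kappa^\nu_\Delta$.

Assume $v\preceq_{\Delta_1',m}\omega$, and put $m'=\max\{m,d_{\Delta_1'}(\omega,v)\}$.
Then $d_{\Delta_1}(v,\omega)\leq d_{\Delta_1'}(v,\omega)<m'$, so $v\preceq_{\Delta_1,m'}\omega$.
Applying \eqref{eq:lift} to $\marg{v}{\Sigma_{13}}$ and $\marg{\omega}{\Sigma}$ gives a $\sigma\in\Omega_{\Sigma_2}$ such that $\omega'=v\sigma$ satisfies $\omega'\preceq_{\Delta,m'}\omega$.
As $\Delta'=\Delta_1'\cup\Delta$, we obtain
\[
d_{\Delta'}(\omega',\omega)=\max\{d_{\Delta_1'}(v,\omega),d_\Delta(\omega',\omega)\}
<\max\{m',d_\Delta(\omega,\omega')\}=\max\{m,d_{\Delta'}(\omega,\omega')\}.
\]
Thus $\omega'\preceq_{\Delta',m}\omega$.
\end{proof}

We now turn to the postulates.
For queries that fix the shared atoms, the whole influence of the discarded part is given by one ranking of these atoms.

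\begin{proposition}
\label{prop:ind}
Let $(\Delta_1,\Delta_2\mid\Sigma_3)$ be any splitting of $\Delta$, and let $\lambda=\marg{\kappa_\Delta}{\Sigma_3}$.
For all $A,B\in\Lang{\Sigma_1}$, consistent $D\in\Lang{\Sigma_2}$, and $e\in\Omega_{\Sigma_3}$,
\[
ADe\winf{\Delta}B\quad\text{iff}\quad Ae\nm^\lambda_{\Delta_1}B.
\]
In particular, system W fulfils (CInd) for every splitting.
\end{proposition}
\begin{proof}
Take all levels under $\kappa_\Delta$.
The models of $ADe$ are the worlds $\sigma_1e\sigma_2$ with $\sigma_i\in\Omega_{\Sigma_i}$, $\sigma_1\models A$, and $\sigma_2\models D$.
We claim that such a world is $<_\Delta$-minimal among them iff $\sigma_1e$ is a $<_{\Delta_1}$-minimal model of $Ae$ and $e\sigma_2$ is a $<_{\Delta_2}$-minimal model of $De$.
The direction from right to left follows from Lemma~\ref{lem:order}(1.).
The other direction follows from Lemma~\ref{lem:order}(2.), since changing $\sigma_1$ does not affect $\xi_{\Delta_2}$ and changing $\sigma_2$ does not affect $\xi_{\Delta_1}$.

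As $D$ is consistent, $De$ has a minimal model.
So the minimal models of $ADe$, restricted to $\Sigma_{13}$, are exactly the $<_{\Delta_1}$-minimal models of $Ae$.
By Lemma~\ref{lem:glue}(2.), the levels used for $\Delta_1$ are those under $\kappa^\lambda_{\Delta_1}$.
This proves the equivalence.
Its right-hand side does not depend on $D$, and comparison with $D=\top$ gives (CInd).
\end{proof}

\begin{proposition}
\label{prop:crel}
System W fulfils (CRel) stably for every conservative splitting.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:inherit}, it suffices to consider the splitting itself.
For $\lambda=\marg{\kappa_\Delta}{\Sigma_3}$, Lemma~\ref{lem:glue}(2.) and (3.) give $\kappa^\lambda_{\Delta_1}=\marg{\kappa_\Delta}{\Sigma_{13}}=\kappa_{\Delta_1}$.
Now apply Proposition~\ref{prop:ind} with $D=\top$.
\end{proof}

\begin{proposition}
\label{prop:frel}
System W fulfils (FRel) stably for every faithful splitting.
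\end{proposition}
\begin{proof}
Again it suffices to consider the splitting itself.
The least model $\nu=\kappa_{\Delta_1}$ is normalized.
By Lemma~\ref{lem:glue}(3.), $\kappa^\nu_\Delta=\kappa_\Delta$, and this ranking has marginal $\nu$.
Under its levels, $<_\Delta$ and $<_{\Delta_1}$ are therefore the orders $\word{\Delta}$ and $\word{\Delta_1}$, and \eqref{eq:lift} holds.
Let $A\in\Lang{\Sigma_{13}}$.
We show that the $<_\Delta$-minimal models of $A$, restricted to $\Sigma_{13}$, are exactly the $<_{\Delta_1}$-minimal models of $A$.
This implies (FRel).

\emph{Direction $\subseteq$:}\quad
Let $\omega$ be a $<_\Delta$-minimal model of $A$, and let $u=\marg{\omega}{\Sigma_{13}}$.
Suppose that $v<_{\Delta_1}u$ for a model $v\in\Omega_{\Sigma_{13}}$ of $A$.
For $m=d_{\Delta_1}(u,v)$ we have $v\preceq_{\Delta_1,m}\omega$.
By \eqref{eq:lift}, some completion $\omega'$ of $v$ satisfies
$d_\Delta(\omega',\omega)<\max\{m,d_\Delta(\omega,\omega')\}=d_\Delta(\omega,\omega')$.
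So $\omega'\models A$ and $\omega'<_\Delta\omega$, a contradiction.

\emph{Direction $\supseteq$:}\quad
Let $u$ be a $<_{\Delta_1}$-minimal model of $A$, and let $\omega$ be $<_\Delta$-minimal among the completions of $u$.
Suppose that $\omega'<_\Delta\omega$ for a model $\omega'$ of $A$.
Put $m=d_\Delta(\omega,\omega')$ and $v=\marg{\omega'}{\Sigma_{13}}$.
Since $v<_{\Delta_1}u$ is impossible,
\[
d_{\Delta_1}(u,v)\leq d_{\Delta_1}(v,u)\leq d_\Delta(\omega',\omega)<m.
\]
Hence $u\preceq_{\Delta_1,m}\omega'$, and \eqref{eq:lift} gives a completion $\omega''$ of $u$ with $\omega''\preceq_{\Delta,m}\omega'$.
Let $P$ consist of the conditionals in $\Delta$ of level at least $m$.
Then $\xi_P(\omega'')=\xi_P(\omega')$ or $\omega''<_P\omega'$, and we also have $\omega'<_P\omega$.
Thus $\omega''<_P\omega$.
All other conditionals have lower levels, so $\omega''<_\Delta\omega$, contradicting the choice of $\omega$.
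\end{proof}

The next proposition shows that these results contain the splitting results for system W in \cite{HKMHB,SHHKB}.
They also contain that of \cite{HB}: a splitting with $\Sigma_3=\emptyset$ is safe, because a world of least rank in a model of $\Delta_2$ falsifies nothing in $\Delta_2$.

\begin{proposition}
\label{prop:safe}
Every generalized safe splitting is faithful.
\end{proposition}
\begin{proof}
For each $e\in\Omega_{\Sigma_3}$, choose $\sigma_e\in\Omega_{\Sigma_2}$ such that $e\sigma_e$ falsifies nothing in $\Delta_2\setminus\Delta_1$.
Let $\lambda\in\Tr(\Delta_1)$ and $\kappa=\kappa^\lambda_{\Delta_2}$.
Note that $\Delta_1\cap\Delta_2$ is a base over $\Sigma_3$ with model $\lambda$.
We prove $\kappa(e\sigma_e)=\lambda(e)$ by induction on $\lambda(e)$.
Each $r\in\xi_{\Delta_2}(e\sigma_e)$ lies in $\Delta_1\cap\Delta_2$, so it is verified by some $e'$ with $\lambda(e')<\lambda(e)$.
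Hence $\kappa[r]\leq\kappa(e'\sigma_{e'})=\lambda(e')<\lambda(e)$, and \eqref{eq:fix} gives $\kappa(e\sigma_e)=\lambda(e)$.
Thus $\kappa$ has marginal $\lambda$, and the splitting is conservative.

For \eqref{eq:lift}, take $\omega'=v\sigma_e$ with $e=\marg{v}{\Sigma_3}$.
Then $d_\Delta(\omega',\omega)=d_{\Delta_1}(v,\omega)$ and $d_\Delta(\omega,\omega')\geq d_{\Delta_1}(\omega,v)$.
\end{proof}

The following examples show that conservative, faithful, and generalized safe splittings form three different classes.

\begin{example}
\label{ex:many}
In Example~\ref{ex:penguin}, replacing $f$ by $\ol s$ turns $\Delta_1$ into $\Delta_2$, so the two traces are equal.
The splitting is therefore conservative.
It is not faithful, because (FRel) fails.

More generally, let $\Delta$ be the union of the bases $\Theta_i=\{(b|p),(f_i|b),(\ol{f_i}|p)\}$ for $i=1,\dots,n$.
All $\Theta_i$ have the same trace on $\{b,p\}$, and by Lemma~\ref{lem:glue}(1.) so has every nonempty union of them.
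Thus every division of the $\Theta_i$ into two nonempty groups is conservative.
A query about $f_i$ that fixes $b$ and $p$ can be answered from the three conditionals of $\Theta_i$.

In contrast, $\Delta$ has no generalized safe splitting with $\Sigma_1,\Sigma_2\neq\emptyset$.
Each of $b$ and $p$ occurs in a conditional with every other atom, so both must lie in $\Sigma_3$.
Then some $f_i$ lies in $\Sigma_2$, and every model of $bp$ falsifies one of $(f_i|b),(\ol{f_i}|p)\in\Delta_2\setminus\Delta_1$.
\end{example}

\begin{example}
\label{ex:faithful}
Add $(\ol p|b)$ to both parts in Example~\ref{ex:penguin}.
As before, the splitting is conservative and not generalized safe.
We show that it is faithful.
Under any model $\kappa$ of $\Delta$, both $(\ol s|b)$ and $(\ol p|b)$ have level $\ell=\kappa(b)$, and $(s|p)$ has level $\kappa(p)=\kappa(bp)>\ell$.

Let $v\preceq_{\Delta_1,m}\omega$, and complete $v$ to $\omega'$ by giving $s$ the truth value of $p$.
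The only conditional outside $\Delta_1$ that $\omega'$ can falsify is $(\ol s|b)$.
If $d_\Delta(\omega',\omega)=d_{\Delta_1}(v,\omega)$, then $\omega'\preceq_{\Delta,m}\omega$ follows at once.
Otherwise, $(\ol s|b)$ is falsified by $\omega'$ but not by $\omega$, and $d_\Delta(\omega',\omega)=\ell>d_{\Delta_1}(v,\omega)$.
Then $v\models bp$, so $v$ falsifies $(\ol p|b)$, and by the last inequality so does $\omega$.
Hence $\omega\models bp\ol s$, and $\omega$ falsifies $(s|p)$.
This gives $d_\Delta(\omega,\omega')>\ell$, and again $\omega'\preceq_{\Delta,m}\omega$.
\end{example}

\section{The Conditions are Necessary for Stable Relevance}
\label{sec:necessary}

For the converse statements, we construct a base that imposes prescribed lower bounds on the ranks and makes the resulting levels visible to queries.

Let $\mu$ be a ranking on a signature $S$, let $m\in\N$, and let $Q\in\Lang{S}$ be consistent.
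Let $N$ be the maximum of $m$ and all values of $\mu$.
Choose formulas $M_j\in\Lang{S}$ whose models are the worlds $v$ with $\mu(v)\leq j$.
With new atoms $T=\{t_0,\dots,t_{N+1},x,y\}$, the base $\Gamma(\mu,m,Q)$ consists of
\[
c_j=(\ol{t_{j+1}}M_j\mid t_j\vee t_{j+1}\vee\ol{M_j})\quad(0\leq j\leq N),\qquad
r_x=(\ol x\mid x\vee t_m),\qquad r_y=(\ol y\mid y\vee Q).
\]
The conditional $c_j$ is verified by the models of $t_j\ol{t_{j+1}}M_j$ and falsified by those of $t_{j+1}\vee\ol{M_j}$.
The conditionals $r_x$ and $r_y$ are falsified exactly when $x$ and $y$, respectively, are true.
We write $t$ for the conjunction $t_0\cdots t_{N+1}$.
Its models falsify all $c_j$.

\begin{lemma}
\label{lem:test}
Let $\Gamma=\Gamma(\mu,m,Q)$.
Let $\Theta$ be a consistent base over a signature $\Sigma'\supseteq S$ disjoint from $T$, and assume that $\kappa=\kappa^\mu_\Theta$ is normalized.
Then $\Theta\cup\Gamma$ is consistent.
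Under $\kappa_{\Theta\cup\Gamma}$, each $r\in\Theta$ has level $\kappa[r]$, the conditional $r_x$ has level $m$, and $r_y$ has level $\kappa(Q)$.
\end{lemma}
\begin{proof}
For $\tau\in\Omega_T$, let $h(\tau)$ be the largest of the following numbers: $0$; all $j$ with $\tau\models t_j$; $m+1$ if $\tau\models x$; and $\kappa(Q)+1$ if $\tau\models y$.
Put $\kappa^*=\max\{\kappa,h\}$.

Making all atoms of $T$ false shows that $\marg{\kappa^*}{\Sigma'}=\kappa$ and $\kappa^*[r_y]=\kappa(Q)$.
Choose $\omega_0$ with $\kappa(\omega_0)=0$.
Then $\mu(\omega_0)=0$, so $\omega_0$ satisfies every $M_j$.
Each model of $t_j$ has rank at least $j$ under $\kappa^*$, and the completion of $\omega_0$ in which $t_j$ is the only true atom of $T$ has rank $j$.
Hence $\kappa^*[c_j]=j$ and $\kappa^*[r_x]=m$.

Now evaluate the right-hand side of \eqref{eq:fix} for $\kappa^*$, the base $\Theta\cup\Gamma$, and the lower bound $0$ at a world $\omega\tau$.
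The $c_j$ with $\omega\models\ol{M_j}$ are those with $j<\mu(\omega)$.
Together with the lower bound they contribute $\mu(\omega)$.
Including the falsified conditionals of $\Theta$ raises this to $\kappa(\omega)$, by \eqref{eq:fix} for $\kappa$.
The lower bound and the conditionals falsified because of a true atom $t_{j+1}$, $x$, or $y$ contribute $h(\tau)$.
So $\kappa^*$ solves \eqref{eq:fix}.
It is therefore a model of $\Theta\cup\Gamma$, and it equals $\kappa_{\Theta\cup\Gamma}$ by Lemma~\ref{lem:least}.
\end{proof}

This allows us to say exactly when one part of a splitting can be exchanged for another.

\begin{proposition}
\label{prop:replace}
For consistent bases $\Theta,\Theta'$ over $\Sigma'\supseteq\Sigma_3$, the following are equivalent.
\begin{enumerate}
\item $\Tr(\Theta)=\Tr(\Theta')$.
\item For every set $T$ of new atoms, every base $\Gamma$ over $T\cup\Sigma_3$ such that $\Gamma\cup\Theta$ and $\Gamma\cup\Theta'$ are consistent, all $A,B\in\Lang{T}$, and all $e\in\Omega_{\Sigma_3}$, we have
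$Ae\winf{\Gamma\cup\Theta}B$ iff $Ae\winf{\Gamma\cup\Theta'}B$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Direction (1.)$\Rightarrow$(2.):}\quad
By Lemma~\ref{lem:glue}(1.), the two unions have the same trace.
Let $\lambda$ be its least element.
By Proposition~\ref{prop:ind}, both inferences are equivalent to $Ae\nm^\lambda_\Gamma B$.

\emph{Direction (2.)$\Rightarrow$(1.):}\quad
Assume that the traces differ.
We first find a ranking $\mu$ on $\Sigma_3$ such that $\kappa^\mu_\Theta$ and $\kappa^\mu_{\Theta'}$ are normalized and have different marginals on $\Sigma_3$.
If $\marg{\kappa_\Theta}{\Sigma_3}\neq\marg{\kappa_{\Theta'}}{\Sigma_3}$, take $\mu=0$.
Otherwise take, without loss of generality, $\mu\in\Tr(\Theta)\setminus\Tr(\Theta')$.
Traces are closed under shifts, so we may assume $\mu(e_0)=0$ for some $e_0$.
Then $\kappa_{\Theta'}(e_0)=\kappa_\Theta(e_0)=0$.
Thus, for each of the two bases, $e_0$ has a completion falsifying nothing in it.
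By \eqref{eq:fix}, both $\kappa^\mu_\Theta$ and $\kappa^\mu_{\Theta'}$ are normalized, and by \eqref{eq:trace} their marginals differ.

Choose $e$ with $\kappa^\mu_\Theta(e)\neq\kappa^\mu_{\Theta'}(e)$, and let $m$ be the smaller of the two values.
Put $\Gamma=\Gamma(\mu,m,e)$ and $A=t\,(x\ol y\vee\ol xy)$.
By Lemma~\ref{lem:test}, both unions are consistent.
The formula $Ae$ has two models over $T\cup\Sigma_3$.
Both falsify all $c_j$; in addition, the model of $x$ falsifies only $r_x$, and the other one only $r_y$.
By Proposition~\ref{prop:ind} and Lemma~\ref{lem:glue}(2.), applied to $(\Gamma,\Theta\mid\Sigma_3)$, we have $Ae\winf{\Gamma\cup\Theta}x$ iff $r_x$ has a lower level than $r_y$ under $\kappa_{\Gamma\cup\Theta}$.
By Lemma~\ref{lem:test}, this means $m<\kappa^\mu_\Theta(e)$.
Likewise, $Ae\winf{\Gamma\cup\Theta'}x$ iff $m<\kappa^\mu_{\Theta'}(e)$.
Exactly one of these inequalities holds, so (2.) fails.
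\end{proof}

\begin{proposition}
\label{prop:necessary}
If system W fulfils (CRel) stably for a splitting, then the splitting is conservative.
If it fulfils (FRel) stably, then the splitting is faithful.
\end{proposition}
\begin{proof}
If (CRel) holds stably, then statement (2.) of Proposition~\ref{prop:replace} holds for $\Theta=\Delta$ and $\Theta'=\Delta_1$.
Hence $\Tr(\Delta_1)=\Tr(\Delta)\subseteq\Tr(\Delta_2)$.

Now assume that (FRel) holds stably.
Since (FRel) implies (CRel), the splitting is conservative.
Let $\nu$ be a normalized model of $\Delta_1$ on $\Sigma_{13}$, let $\kappa=\kappa^\nu_\Delta$, and assume $v\preceq^\kappa_{\Delta_1,m}\omega$.
By Lemma~\ref{lem:glue}(3.), $\kappa$ has marginal $\nu=\kappa^\nu_{\Delta_1}$ and is thus normalized.
So Lemma~\ref{lem:test} applies to $\Gamma=\Gamma(\nu,m,\top)$ and each $\Theta\in\{\Delta_1,\Delta\}$.
In both cases $\Theta\cup\Gamma$ is consistent, and under its least model the conditionals of $\Theta$ have the same levels as under $\kappa$.

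Consider the worlds $\tau_0=t\,\ol x\,\ol y$ and $\tau_1=t\,x\,\ol y$ over $T$.
Within $\Gamma$, completions of $\tau_0$ falsify exactly the $c_j$.
Completions of $\tau_1$ falsify these and $r_x$, which has level $m$.
For all worlds $\alpha,\beta$ over the signature of $\Theta$, it follows that
\begin{equation}
\label{eq:probe}
\alpha\tau_0\word{\Theta\cup\Gamma}\beta\tau_1
\quad\text{iff}\quad d^\kappa_\Theta(\alpha,\beta)<\max\{m,d^\kappa_\Theta(\beta,\alpha)\}
\quad\text{iff}\quad\alpha\preceq^\kappa_{\Theta,m}\beta.
\end{equation}
Let $u=\marg{\omega}{\Sigma_{13}}$ and $A=v\tau_0\vee u\tau_1$.
By \eqref{eq:probe} for $\Theta=\Delta_1$, we have $A\winf{\Delta_1\cup\Gamma}\ol x$.
Then (FRel) for the extension by $\Gamma$ gives $A\winf{\Delta\cup\Gamma}\ol x$.
So some model of $A\ol x$ is preferred to the model $\omega\tau_1$ of $Ax$.
It has the form $\omega'\tau_0$ for a completion $\omega'\in\Omega_\Sigma$ of $v$.
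By \eqref{eq:probe} for $\Theta=\Delta$, we conclude $\omega'\preceq^\kappa_{\Delta,m}\omega$.
\end{proof}

Propositions~\ref{prop:ind}--\ref{prop:safe} and~\ref{prop:necessary}, with Examples~\ref{ex:many} and~\ref{ex:faithful}, give our main result.

\begin{proposition}
\label{prop:main}
For every conditional syntax splitting of a consistent belief base, system W
\begin{enumerate}
\item fulfils (CInd),
\item fulfils (CRel) stably iff the splitting is conservative, and
\item fulfils (FRel) stably iff the splitting is faithful.
\end{enumerate}
The generalized safe splittings form a proper subclass of the faithful ones, and these form a proper subclass of the conservative ones.
\end{proposition}

Generalized safety refers only to $\Sigma_3$, $\Delta_2$, and the shared conditionals.
Proposition~\ref{prop:main} also yields the weakest sufficient condition of this kind.
Fix a consistent $\Delta_2$ and a subset $\Delta_3\subseteq\Delta_2$ over $\Sigma_3$.
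The splittings $(\Delta_1,\Delta_2\mid\Sigma_3)$ with $\Delta_3\subseteq\Delta_1$ are the extensions of $(\Delta_3,\Delta_2\mid\Sigma_3)$.
So system W fulfils (CRel) for all of them iff $\Tr(\Delta_3)\subseteq\Tr(\Delta_2)$.

The last example shows that the differences between ranks in a trace matter, and that the word ``stably'' cannot be removed from Proposition~\ref{prop:main}(2.).

\begin{example}
Let $\Sigma_1=\emptyset$, $\Sigma_2=\{a\}$, $\Sigma_3=\{c\}$, $\Delta_1=\{(\ol c|\top)\}$, and $\Delta_2=\Delta_1\cup\{(\ol a\,\ol c|\top),(\ol c|a\vee c)\}$.
Then $\Tr(\Delta_1)$ is given by $\lambda(c)\geq\lambda(\ol c)+1$, and $\Tr(\Delta_2)$ by $\lambda(c)\geq\lambda(\ol c)+2$.
Both parts order the worlds over $\Sigma_3$ in the same way, but the splitting is not conservative.
Hence (CRel) fails for some extension, although it holds trivially for the splitting itself because $\Sigma_1=\emptyset$.
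\end{example}

\section{Recognizing Conservative and Faithful Splittings}
\label{sec:complexity}

Our conditions quantify over infinitely many rankings, each with exponentially many values.
Still, they are no harder to decide than safety.

\begin{proposition}
For each of the properties safe, generalized safe, faithful, and conservative, it is $\Pi^p_2$-complete to decide whether a given splitting has it.
\end{proposition}
\begin{proof}
\emph{Hardness:}\quad
Given a quantified Boolean formula $\forall X\exists Y\,G$ and a new atom $z$, let $\Sigma_1=\emptyset$, $\Sigma_2=Y$, $\Sigma_3=X\cup\{z\}$, $\Delta_1=\emptyset$, and $\Delta_2=\{(z\vee G|\top)\}$.
This base is consistent.
If the formula is true, the splitting is safe and so has all four properties.
If it is false, all completions of some $e\in\Omega_{\Sigma_3}$ falsify the conditional.
Then the constant ranking $0$ lies in $\Tr(\Delta_1)\setminus\Tr(\Delta_2)$, and the splitting has none of the properties.

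\emph{Membership:}\quad
For the two notions of safety this is immediate from the definition.
For the other two, let $\mu$ range over the rankings on $\Sigma_{13}$.
Then $\nu=\kappa^\mu_{\Delta_1}$ ranges over all models of $\Delta_1$ on $\Sigma_{13}$.
Moreover $\kappa^\nu_\Delta=\kappa^\mu_\Delta$, because a model of $\Delta$ is above $\mu$ iff it is above $\nu$.
By Lemma~\ref{lem:glue}, the splitting is not conservative iff it has a witness of type (a) below, and it is not faithful iff it has a witness of type (a) or (b).
Here $u\in\Omega_{\Sigma_{13}}$.
\begin{enumerate}
\item[(a)] A pair $(\mu,u)$ with $\kappa^\mu_{\Delta_1}(u)<\kappa^\mu_\Delta(u)$.
\item[(b)] A tuple $(\mu,u,m,v,\omega)$ such that $\kappa^\mu_{\Delta_1}(u)=0$ and \eqref{eq:lift} fails for $\kappa=\kappa^\mu_\Delta$.
\end{enumerate}
We reduce a witness to polynomial size in two steps.
Let $K=2|\Delta|+1$, and let $\Theta$ range over $\{\Delta_1,\Delta\}$.

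First, let $C$ consist of $\kappa^\mu_{\Delta_1}(u)$ and all levels $\kappa^\mu_\Theta[r]$ with $r\in\Theta$, so that $|C|\leq K$.
Put $g(i)=|\{c\in C\mid c<i\}|$.
The function $g$ is monotone and $g(0)=0$.
For $c\in C$ we have $g(c+1)=g(c)+1$, and $c<i$ iff $g(c)<g(i)$.
Applying $g$ to \eqref{eq:fix} and using uniqueness gives $\kappa^{g\circ\mu}_\Theta=g\circ\kappa^\mu_\Theta$.
Statement \eqref{eq:lift} depends only on the order of the levels and on which of them are below $m$.
So replacing $\mu$ by $g\circ\mu$, and $m$ by $g(m)$, yields a witness again.
Now $m$ and all values of $\mu$ are at most $K$, and all levels are less than $K$.

Second, for each $\Theta$ and $r\in\Theta$, choose a world that verifies $r$ and has rank $\kappa^\mu_\Theta[r]$.
Let $U$ consist of $u$ and the restrictions of these worlds to $\Sigma_{13}$, so that $|U|\leq K$.
Let $\mu'$ agree with $\mu$ on $U$ and equal $K$ elsewhere.
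Then $\mu'\geq\mu$, and $\max\{\mu',\kappa^\mu_\Theta\}$ gives the conditionals of $\Theta$ the same levels as $\kappa^\mu_\Theta$.
It therefore solves \eqref{eq:fix} for $\mu'$ and equals $\kappa^{\mu'}_\Theta$.
The rank of $u$ is also unchanged.
So we may replace $\mu$ by $\mu'$, which has a description of polynomial size.

It remains to check a guessed witness of this form with an NP oracle.
Given $V_j$, the right-hand side of \eqref{eq:rec} is expressed by a propositional formula of polynomial size.
Thus, for each $\Theta$, we can compute $V_0,\dots,V_K$ by polynomially many satisfiability tests, and we reject unless $V_K=\Theta$.
This yields all levels.
The same formulas yield $\kappa^{\mu'}_\Theta(u)$, which is at most $K$.
For type (b), the premise of \eqref{eq:lift} is evaluated directly, and its conclusion takes one more oracle call.
Hence the complements of both problems are in $\mathrm{NP}^{\mathrm{NP}}=\Sigma^p_2$.
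\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusion}

For consistent belief bases, we showed that system W satisfies conditional independence for all conditional syntax splittings.
We also characterized the splittings for which it satisfies conditional relevance or full relevance stably.
Both classes are strictly larger than the class of generalized safe splittings and have the same recognition complexity.
Natural next steps are to find corresponding characterizations for lexicographic inference and c-inference, and to treat the extension of system W to bases that make some worlds infeasible \cite{HBKM}.

\end{document}
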